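\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\avg}{avg}

\title{Adam Learns Identity Effects Where Gradient Descent Cannot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An identity effect is a rule that depends only on which components of an object are equal. Fully connected networks trained by gradient descent provably cannot extend such rules to unseen letters when the letters are encoded by orthogonal vectors, and experiments have suggested that the same is true for Adam. We show that it is not. First, we characterize the orthogonal encodings for which the impossibility theorem holds under Adam; they form a set of measure zero. We then prove that a gated two-layer network, or the corresponding graph neural network, trained by Adam from a random initialization learns identity effects under a random orthogonal encoding. It correctly classifies words whose letters are exactly orthogonal to all training data. We treat two regimes: (i) few training letters, where we compute the limiting ratings of unseen words under Adam with its usual moment parameters, and where the number of letters needed does not grow with the alphabet; (ii) all but a fixed number of letters, where under Adam without moment averaging the unseen words receive a fraction $1-2/\pi$ of the training margin.
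\end{abstract}

\section{Introduction}\label{sec:intro}

A person who is told that $\mathsf{AA}$ and $\mathsf{BB}$ are good words, and that $\mathsf{AB}$ and $\mathsf{BC}$ are bad ones, will accept $\mathsf{YY}$ and reject $\mathsf{YZ}$. Rules of this kind are called \emph{identity effects}, and they are a standard test of abstraction. Marcus \cite{marcus98} argued that multilayer perceptrons (MLPs) trained by backpropagation cannot extend even the identity function to items that share no features with the training items. In contrast, infants extend the patterns $\mathsf{ABA}$ and $\mathsf{ABB}$ to new syllables \cite{marcus99}.

This argument has since been turned into theorems. Building on \cite{tupper}, Brugiapaglia, Liu and Tupper \cite{blt} proved \emph{rating impossibility} for MLPs: after training, the ratings of $\mathsf{YY}$ and $\mathsf{YZ}$ have the same distribution. Their results cover stochastic gradient descent (SGD) with any orthogonal encoding of the letters, and Adam \cite{adam} with the one-hot encoding. Boix-Adser\`a et al.\ \cite{boix} proved a similar result for general template tasks with one-hot inputs. D'Inverno, Brugiapaglia and Ravanelli \cite{dbr} studied the problem for graph neural networks (GNNs). Their experiments with Adam failed to generalize under both the one-hot encoding and a random orthogonal encoding, and they suggested that impossibility might extend from SGD to Adam \cite[Remark~3.2]{dbr}. They also asked which of the known sufficient conditions are necessary.

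Known ways around the obstruction change the input or the architecture. With nonorthogonal encodings, test letters overlap with training letters, and MLPs can generalize \cite{geiger,tong}. With weight sharing or attention, the positions of a word are tied together by design \cite{mitchell,boix,guan,lazic}. We study the remaining ingredient, the optimizer: \emph{can a network with no weight sharing learn identity effects for letters that are orthogonal to everything it has seen?} Our contributions are as follows.
\begin{itemize}
\item[(i)] We give a necessary and sufficient condition on an orthogonal encoding for rating impossibility to hold under Adam for all models and datasets (Theorem~\ref{th:scope}). The one-hot encoding satisfies it, and almost every other orthogonal encoding does not.
\item[(ii)] We compute the limiting ratings that a gated two-layer network trained by Adam gives to unseen words (Theorem~\ref{th:limit}). This yields our main result, Theorem~\ref{th:main}: the accuracy on unseen two-letter words tends to one, whereas the same MLP trained by SGD on the same encoded data is at chance. Positive results for both of Marcus's tasks also follow (Corollary~\ref{cor:marcus}).
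\item[(iii)] When only a fixed number of letters is held out, as in \cite{blt,dbr}, we determine the trajectory of Adam without moment averaging. Unseen words receive $1-2/\pi$ times the training margin, so the loss on every word becomes arbitrarily small (Theorem~\ref{th:almostall}).
\end{itemize}
To our knowledge, these are the first generalization guarantees for identity effects that use neither overlap between encodings nor ties between positions.

The mechanism is the following. Gradients lie in the span of the training letters, but Adam acts on them through a nonlinear map in each coordinate, so its updates leave that span. Training makes the gradients of different positions correlated. The parts of the updates outside the span inherit this correlation, and so each unseen letter acquires a random embedding that is consistent across positions.

Several ingredients are known. Adam's resemblance to sign descent is discussed in \cite{balles}, and its dependence on the basis in \cite{singh}. Wilson et al.\ \cite{wilson} observed that adaptive methods leave the span of the data, and gave an example in which this hurts generalization. Tong and Pehlevan \cite{tong} identified alignment between positions as the feature behind equality reasoning with Gaussian encodings. Our Lemma~\ref{lem:gauss} is a variant of facts from projection pursuit \cite{bkn} and one-bit compressed sensing \cite{plan}.

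The tasks, the networks and the optimizer are defined in \S\ref{sec:notation}. All results are stated and proved in \S\ref{sec:theory}, and \S\ref{sec:conclusions} discusses their limits and some open problems.

\section{Notation and background}\label{sec:notation}

We write $a\cdot b$ and $|a|$ for the Euclidean inner product and norm. On $\R^n$ and $\R^d$ we also use their normalized versions: $\langle a,b\rangle$ is the average of the products $a_ib_i$, and $\|a\|^2=\langle a,a\rangle$. Scalar functions act on vectors coordinatewise, and $\operatorname{abs}(a)$ is the vector of absolute values. The symbol $o(1)$ denotes a quantity that tends to zero in probability. The constant $C$ may change from line to line and depends only on parameters that are held fixed.

\subsection{Words, encodings and tasks}

The alphabet is $\mathcal A=\{1,\dots,d\}$. An \emph{orthogonal encoding} is an orthonormal basis $e_1,\dots,e_d$ of $\R^d$. The \emph{one-hot encoding} is the canonical basis, and the \emph{Haar encoding} consists of the columns of a uniformly random orthogonal matrix. The letters $1,\dots,n$ are \emph{seen}, and the others are \emph{unseen}. We set $E=[e_1,\dots,e_n]\in\R^{d\times n}$, and we let $\sY\neq\sZ$ denote unseen letters.

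The \emph{pattern} of a word $x=x_1\cdots x_k$ is the matrix $z\in\{0,1\}^{k\times k}$ with $z_{pq}=1$ exactly when $x_p=x_q$. A \emph{task} is a set of patterns $z$ with labels $y_z\in\{\pm1\}$ and positive weights $\omega_z$ that sum to one. The training distribution $\mu$ draws a pattern according to $\omega$, and then a uniform word of seen letters with that pattern. A model $f$ is trained on the logistic loss
\[
F=\Ex_{x\sim\mu}\log\big(1+e^{-y(x)f(x)}\big).
\]
We call $f(x)$ the \emph{rating} of $x$. A word is \emph{correctly classified} if $y(x)f(x)>0$. The \emph{two-letter task} gives the label $+1$ to the pattern $\mathsf{AA}$ and $-1$ to $\mathsf{AB}$, with equal weights.

\subsection{Gated networks and GNNs}\label{sec:networks}

We consider the gated MLP of width $m$ without biases \cite{shazeer}, applied to the concatenated encodings:
\begin{equation}\label{eq:net}
f(x)=\sum_{j=1}^m a_j\,\phi\Big(\sum_{p=1}^k u_{jp}\cdot e_{x_p}\Big)\Big(\sum_{p=1}^k v_{jp}\cdot e_{x_p}\Big).
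\end{equation}
We assume that $\phi(0)=0$, that $\phi'(0)\ne0$, and that $\phi'$ is bounded and Lipschitz. This includes SwiGLU, GEGLU and bilinear layers. Unless stated otherwise, the entries of all $u_{jp},v_{jp}\in\R^d$ are initialized independently from $\mathcal N(0,\delta^2/m)$, and $a_j=\pm1/\phi'(0)$ with arbitrary signs. All parameters are trained.

Following \cite{dbr}, a two-letter word can also be viewed as a graph with two adjacent nodes. One message-passing layer with the gated activation, followed by mean pooling and a linear readout, computes
\begin{equation}\label{eq:gnn}
f_{\rm GNN}(x_1x_2)=\tfrac12\big(f(x_1x_2)+f(x_2x_1)\big).
\end{equation}

We record the gradients for later use. Call each of the $2k$ symbols $u_p,v_p$ a \emph{block}, and write $w_{jb}$ for the weight vector of neuron $j$ in block $b$. Put $X_{jb}(c)=\sqrt m\,w_{jb}\cdot e_c$ and
\[
G_j(x)=\sum_pX_{j,u_p}(x_p),\qquad H_j(x)=\sum_pX_{j,v_p}(x_p),\qquad \phi_m(g)=\sqrt m\,\phi(g/\sqrt m).
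\]
Then $f=\avg_j a_j\phi_m(G_j)H_j$. With the residual $\varrho=y/(1+e^{yf})$, we have
\begin{equation}\label{eq:grad}
-\nabla_{w_{jb}}F=\frac{E\,\Gamma_{jb}}{n\sqrt m},\qquad
\begin{aligned}
\Gamma_{j,u_p}(c)&=\Ex_\mu[\varrho\,a_j\phi_m'(G_j)H_j\mid x_p=c],\\
\Gamma_{j,v_p}(c)&=\Ex_\mu[\varrho\,a_j\phi_m(G_j)\mid x_p=c],
\end{aligned}
\end{equation}
for $c=1,\dots,n$. Since $\mu$ is invariant under reversal in the two-letter task, \eqref{eq:grad} also holds for the GNN, with $\varrho$ computed from $f_{\rm GNN}$.

\subsection{Adam}\label{sec:adam}

Let $\gamma_0,\gamma_1,\dots$ be the successive negative partial derivatives of the loss with respect to one scalar parameter. At step $s$, Adam adds $\eta A_s$ to this parameter, where
\begin{equation}\label{eq:adam}
A_s=\frac{\sum_{l\le s}\theta^{(1)}_{sl}\gamma_l}{\big(\sum_{l\le s}\theta^{(2)}_{sl}\gamma_l^2\big)^{1/2}+\varepsilon},\qquad
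\theta^{(i)}_{sl}=\frac{(1-\beta_i)\beta_i^{s-l}}{1-\beta_i^{s+1}},
\end{equation}
with the conventions $0/0=0$ and $0^0=1$. We assume $\varepsilon\geq0$, $\beta_1\geq0$, and either $\beta_1^2<\beta_2<1$ or $\beta_1=\beta_2=0$. The default values $(0.9,0.999)$ are allowed. The choice $\beta_1=\beta_2=\varepsilon=0$ is \emph{sign descent}. Since $(1-\beta_i)\beta_i^{s-l}\le\theta^{(i)}_{sl}\le\beta_i^{s-l}$, the Cauchy--Schwarz inequality gives $|A_s|\le C$.

The update $A_s$ is an odd function of the gradient history. Hence changing the signs of $a_j$ and of all $v_{jp}$ commutes with training. The only fact that we will use about the output weights is that they move by at most $C\eta s$ in $s$ steps. In the proofs we may therefore assume that $\phi'(0)=1$ and that $a_j=1$ initially, so that
\begin{equation}\label{eq:taylor}
|a_j-1|\le C\eta s,\quad |\phi_m'|\le C,\quad |\phi_m'(g)-1|\le \frac{C|g|}{\sqrt m},\quad |\phi_m(g)-g|\le \frac{Cg^2}{\sqrt m}.
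\end{equation}

\section{Theoretical analysis}\label{sec:theory}

In \S\ref{sec:cannot} we determine when rating impossibility holds under Adam. We then prove that Adam learns identity effects when a small part of the alphabet is seen (\S\ref{sec:few}) and when almost all of it is seen (\S\ref{sec:almostall}).

\subsection{What Adam cannot learn: rating impossibility theorem}\label{sec:cannot}

In this subsection a \emph{model} is any differentiable function of the form $\Phi(B,W_1e_{x_1}+\dots+W_ke_{x_k})$. At initialization, $B$ and the rows of the matrices $W_p$ are independent, and each row is a centered isotropic Gaussian vector, possibly of variance zero. The loss is a differentiable function of the ratings of a dataset of words with seen letters. This covers \eqref{eq:net}, as well as differentiable MLPs of any depth. Let $\xi_1,\dots,\xi_d\in\R^n$ be the rows of $E$, and define
\[
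\mathcal C=\{w\in\R^d:\ w_i=\sigma w_{i'}\text{ whenever }\xi_i=\sigma\xi_{i'}\text{ with }\sigma\in\{\pm1\}\}.
\]
This subspace contains the span of the seen letters.

\begin{theorem}[Exact scope of rating impossibility under Adam]\label{th:scope}
Fix an orthogonal encoding and let $\eta,\varepsilon>0$. The following are equivalent.
\begin{itemize}
\item[(a)] For every model, dataset, loss, number of Adam steps and prefix $x\in\mathcal A^{k-1}$, the ratings of $x\sY$ and $x\sZ$ are equal in distribution.
\item[(b)] The vector $e_\sY-e_\sZ$ is orthogonal to $\mathcal C$.
\end{itemize}
The implication from (b) to (a) also holds for $\varepsilon=0$.
\end{theorem}

\begin{proof}
Assume (b). At each step the gradient of a row of $W_k$ has the form $E\alpha$, with $i$th coordinate $\xi_i\cdot\alpha$. Since \eqref{eq:adam} is odd, the displacement of the row lies in $\mathcal C$. So training changes $W_ke_\sY$ and $W_ke_\sZ$ by the same vector. Training depends on the initial value $W_k^0$ only through $W_k^0E$. By orthogonality, $W_k^0e_\sY$ and $W_k^0e_\sZ$ have the same law and are independent of $W_k^0E$ and of the other initial parameters. This gives (a).

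Assume (a). Take the linear model $\sum_pw_p\cdot e_{x_p}$ and $\alpha\in\R^n$, with the loss $\frac12\sum_{c\le n}(f(1\cdots1c)-\alpha_c)^2$. Let $\psi(g)=g/(|g|+\varepsilon)$. As the initial variance tends to zero, the difference between the expected ratings of $x\sY$ and $x\sZ$ after one step tends to $\eta\,\psi(E\alpha)\cdot(e_\sY-e_\sZ)$. So this quantity vanishes for every $\alpha$.

Group the nonzero rows $\xi_i$ into classes of rows that are equal up to sign. The signed indicator vectors $\chi_l$ of these classes span $\mathcal C$. For generic $\alpha$, and a suitable choice of the signs of the $\chi_l$, we have $E\alpha=\sum_lc_l\chi_l$ with distinct $c_l>0$. Thus
\[
\sum_l\frac{tc_l}{tc_l+\varepsilon}\;\chi_l\cdot(e_\sY-e_\sZ)=0\qquad\text{for all }t>0.
\]
These rational functions of $t$ have distinct poles, so they are linearly independent. This gives (b).
\end{proof}

For the one-hot encoding, $\mathcal C$ is the span of the seen letters, and (b) holds. For the Haar encoding, the rows $\xi_i$ are almost surely nonzero and distinct up to sign. Then $\mathcal C=\R^d$, and (b) fails.

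\begin{remark}[Baselines]\label{rem:baseline}
Under SGD, with or without momentum, the displacements lie in the span of the seen letters. The first half of the proof then applies to every orthogonal encoding, in agreement with \cite{blt}. So under SGD with any orthogonal encoding, or under Adam with the one-hot encoding, the MLP \eqref{eq:net} has expected accuracy at most $1/2$ on the pair $\{\mathsf{YY},\mathsf{YZ}\}$.

For the GNN \eqref{eq:gnn}, the two summands coincide on $\mathsf{YY}$ but not on $\mathsf{YZ}$, so the two ratings need not have the same law. In the same two cases, however, $f(\mathsf{YY})$, $f(\mathsf{YZ})$ and $f(\mathsf{ZY})$ are identically distributed conditionally on training, and the last two are independent. If each is positive with probability $q$, the expected accuracy of the GNN on the pair is at most $(q+1-q^2)/2\le5/8$.
\end{remark}

\subsection{What Adam can learn: training on few letters}\label{sec:few}

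Theorem~\ref{th:scope} removes an obstruction, but it does not show that Adam learns the right rule. For this we follow the training dynamics. We use the Haar encoding, fix the task, $\phi$, $\delta>0$, $\beta_1$ and $\beta_2$, and consider any sequence of parameters such that
\begin{equation}\label{eq:regime}
n\to\infty,\qquad \frac nd\to0,\qquad \frac{mn^2}{d^2}\to\infty,\qquad h:=\eta\sqrt{\frac{2md}{\pi n}}\to0,\qquad \varepsilon\sqrt{mnd}\to0 .
\end{equation}
The network \emph{at time $t$} is the network after $\lfloor t/h\rfloor$ steps. The last condition says that $\varepsilon$ is small compared with a typical coordinate of the gradient.

We start with two lemmas. The first compares Adam with sign descent.

\begin{lemma}[Adam and signs]\label{lem:adam}
Let $\vartheta=\sqrt{\beta_2}$. For every real $g\ne0$,
\[
|A_s-\sgn g|\le \frac{C}{|g|}\Big(\varepsilon+\sum_{l\le s}\vartheta^{s-l}|\gamma_l-g|\Big).
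\]
\end{lemma}

\begin{proof}
Write $A_s=N/(D+\varepsilon)$ as in \eqref{eq:adam}, and let $R$ be the sum in the statement. The weights $\theta^{(i)}_{sl}$ sum to one over $l$, and both $\theta^{(1)}_{sl}$ and $(\theta^{(2)}_{sl})^{1/2}$ are at most $\vartheta^{s-l}$. Hence $|N-g|\le R$ and $|D-|g||\le R$. Now use $A_s|g|-g=A_s(|g|-D-\varepsilon)+(N-g)$ and $|A_s|\le C$.
\end{proof}

The second lemma describes the parts of a sign vector inside and outside the span of the seen letters. The map $\Xi=\sqrt{d/n}\,E$ is an isometry for the normalized norms, with adjoint $\Xi^*=\sqrt{n/d}\,E^T$. Set
\[
Q=I-EE^T,\qquad K(\rho)=\arcsin\rho-\rho .
\]
The function $K$ is odd and strictly increasing on $[-1,1]$.

\begin{lemma}[Signs of vectors in a random subspace]\label{lem:gauss}
Let $n\geq3$ and $n/d\to0$, and fix $\kappa\in(0,1/2)$. Uniformly over all $X,X',X''\in\R^n$ with $\|X\|=\|X'\|=\|X''\|=1$, and with an absolute constant $C$,
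\begin{align}
\big\|\Xi^*\sgn(\Xi X)-\sqrt{2/\pi}\,X\big\|&=o(1),\label{eq:ga}\\
\langle Q\sgn(\Xi X),Q\sgn(\Xi X')\rangle&=\tfrac2\pi K(\langle X,X'\rangle)+o(1),\label{eq:gb}\\
\avg_{i}\,(1+|(\Xi X')_i|)\,\mathbf 1\{|(\Xi X)_i|\le\kappa\}&\le C\kappa+o(1),\label{eq:gc}\\
\avg_{i}\,\frac{|(\Xi X')_i|\,|(\Xi X'')_i|}{\max(|(\Xi X)_i|,\kappa)}&\le C\log(1/\kappa)+o(1).\label{eq:gd}
\end{align}
\end{lemma}

\begin{proof}
We first show that the empirical law of the $d$ triples $((\Xi X)_i,(\Xi X')_i,(\Xi X'')_i)$ is uniformly close, in the Wasserstein distance $W_2$, to the centered Gaussian law whose covariance is the Gram matrix of $X,X',X''$. It is enough to treat orthonormal triples, since the others are bounded linear images of these.

Write $E=J(J^TJ)^{-1/2}$, where $J$ is a standard Gaussian $d\times n$ matrix. All singular values of $J/\sqrt d$ are $1+o(1)$ \cite{vershynin}, so $J/\sqrt d-E$ has operator norm $o(1)$. For an $n\times3$ matrix $O$ with orthonormal columns, let $w(O)$ be the $W_2$ distance between the empirical law of the rows of $JO$ and $\mathcal N(0,I_3)$. The mean of $w(O)$ depends only on $d$ and tends to zero. As a function of $J$, $w(O)$ is $d^{-1/2}$-Lipschitz, so it exceeds its mean by $\iota$ with probability at most $e^{-d\iota^2/2}$. As a function of $O$, it is $(1+o(1))$-Lipschitz in the Frobenius norm. A union bound over an $\iota$-net of size $(C/\iota)^{3n}$ gives $\sup_Ow(O)=o(1)$, as required.

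The possible Gram matrices form a compact set. Hence empirical averages converge uniformly to Gaussian expectations for every function of at most quadratic growth that is almost everywhere continuous under each of these Gaussian laws. For standard Gaussians $g,g'$ with correlation $\rho$,
\[
\Ex[g'\sgn g]=\sqrt{2/\pi}\,\rho,\qquad \Ex[\sgn g\,\sgn g']=\tfrac2\pi\arcsin\rho .
\]
The first identity gives \eqref{eq:ga} after taking a supremum over $X'$. The second gives \eqref{eq:gb}, because $Q=I-\Xi\Xi^*$. Finally, \eqref{eq:gc} and \eqref{eq:gd} follow by conditioning on $g$ and using $\Ex[g'^2\mid g]\le1+g^2$.
\end{proof}

The limit of training is described by $2k$ vectors $\bu_p(t),\bv_p(t)\in\R^{2k}$, which are initially $\delta$ times the canonical basis. We write $\bw_b$ for the vector of block $b$. They evolve by
\begin{equation}\label{eq:ode}
\dot\bw_b=\frac{\bg_b}{|\bg_b|},\qquad \bg_{u_p}=\sum_qM_{pq}\bv_q,\qquad \bg_{v_p}=\sum_qM_{pq}\bu_q,
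\end{equation}
where
\[
M=\sum_z\frac{\omega_zy_z}{1+e^{y_zf_z}}\,z,\qquad f_z=\sum_{p,q}z_{pq}\,\bu_p\cdot\bv_q .
\]
Here $\bg_b$ is the negative gradient of $\mathcal L=\sum_z\omega_z\log(1+e^{-y_zf_z})$ with respect to $\bw_b$.

\begin{theorem}[Ratings of unseen words under Adam]\label{th:limit}
Assume \eqref{eq:regime}, and suppose that \eqref{eq:ode} has a solution on $[0,t]$ along which no $\bg_b$ vanishes. Let $f$ be the network \eqref{eq:net} at time $t$. Then its training loss converges to $\mathcal L(t)$ in probability. Moreover, let $x$ be a word with a fixed pattern $z$ and a fixed set $S$ of positions that carry seen letters. Then
\begin{equation}\label{eq:seen}
f(x)=\sum_{p,q\in S}z_{pq}\,\bu_p(t)\cdot\bv_q(t)+o(1).
\end{equation}
If all letters of $x$ are unseen, then
\begin{equation}\label{eq:unseen}
\frac dn\,f(x)=f^\perp_z(t)+o(1),\qquad f_z^\perp(t):=\sum_{p,q}z_{pq}\int_0^t\!\!\int_0^tK\big(\dot\bu_p(\tau)\cdot\dot\bv_q(\tau')\big)\,d\tau\,d\tau' .
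\end{equation}
For the two-letter task, the same statements hold when the GNN \eqref{eq:gnn} is trained.
\end{theorem}

\begin{proof}
Regard $X_{jb}$ as a vector in $\R^n$ indexed by the seen letters. By \eqref{eq:grad}, the negative gradient of $w_{jb}$ is $\Xi\Gamma_{jb}/\sqrt{mnd}$. So the Adam direction $A^s_{jb}\in\R^d$ is obtained by applying \eqref{eq:adam} to the vectors $\Xi\Gamma^l_{jb}$, with $\varepsilon$ replaced by $\varepsilon'=\varepsilon\sqrt{mnd}\to0$. We have
\begin{equation}\label{eq:step}
X_{jb}^{s+1}=X_{jb}^s+h\sqrt{\pi/2}\;\Xi^*A_{jb}^s .
\end{equation}
All estimates below are uniform in $s\le t/h$ and hold with probability tending to one. In this range, $\|X^s_{jb}-X^0_{jb}\|\le C$ and $|a_j-1|\le Cm^{-1/2}$.

Let $Z_j\in\R^{n\times2k}$ have columns $X^0_{jb}/\delta$. These matrices have independent standard Gaussian entries and are independent of the encoding. We compare training with
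\[
\bar X_{jb}^s=Z_j\bw_b(sh),\qquad \bar\Gamma_{jb}^s=Z_j\bg_b(sh),
\]
and we measure the error by
\[
D_s=\max_{l\le s}\Big(\avg_j\sum_b\|X_{jb}^l-\bar X_{jb}^l\|^2\Big)^{1/2},\qquad D_0=0 .
\]

\paragraph{Step 1: the gradients.}
We claim that
\begin{equation}\label{eq:graderr}
\Big(\avg_j\sum_b\|\Gamma_{jb}^s-\bar\Gamma_{jb}^s\|^2\Big)^{1/2}\le CD_s+o(1).
\end{equation}
Define $\bar G_j,\bar H_j$ from $\bar X^s$. For a word of pattern $z$, put $\bar\varrho=y_z/(1+e^{y_zf_z(sh)})$. Let $Z_j(c)$ be row $c$ of $Z_j$, and set
\[
\Lambda_j(x)=1+\sum_p|Z_j(x_p)|,\qquad \mathrm{err}(x)^2=\avg_j\big(|G_j-\bar G_j|^2+|H_j-\bar H_j|^2\big).
\]
Then $|\bar G_j|,|\bar H_j|\le C\Lambda_j$ and $\Ex_\mu\mathrm{err}^2\le CD_s^2$.

Call a word \emph{typical} if $\avg_j\Lambda_j^4\le C$ and, for all $p,q$, the matrix $\avg_jZ_j(x_p)^TZ_j(x_q)$ is within $m^{-1/4}$ of $z_{pq}I$. By Chebyshev's inequality, the atypical words have $\mu$-measure $o(1)$. For a typical word, $\avg_j\bar G_j\bar H_j=f_z+o(1)$. By \eqref{eq:taylor} and the Cauchy--Schwarz inequality,
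\begin{equation}\label{eq:outerr}
|f(x)-f_z|\le C(\mathrm{err}(x)+\mathrm{err}(x)^2)+o(1).
\end{equation}
The residual is bounded and Lipschitz in $f$, so $|\varrho-\bar\varrho|\le C\,\mathrm{err}+o(1)$ on typical words. Next,
\begin{align*}
|\varrho a_j\phi_m'(G_j)H_j-\bar\varrho\bar H_j|&\le C|H_j-\bar H_j|+C|a_j\phi_m'(G_j)-1|\Lambda_j+C|\varrho-\bar\varrho|\Lambda_j,\\
|\varrho a_j\phi_m(G_j)-\bar\varrho\bar G_j|&\le C|G_j-\bar G_j|+|a_j\phi_m(\bar G_j)-\bar G_j|+C|\varrho-\bar\varrho|\Lambda_j .
\end{align*}
Take $L^2$ norms over a uniform $j$ and $x\sim\mu$. The first term in each line contributes at most $CD_s$. The second terms contribute $o(1)$ by \eqref{eq:taylor}; in the first line we use that $a_j\phi_m'(G_j)-1$ is bounded and tends to zero in $L^2$, while $\Lambda_j$ is bounded in $L^4$. The third terms contribute $CD_s+o(1)$ on typical words, and $o(1)$ on the others by the Cauchy--Schwarz inequality.

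Conditional expectation is a contraction in $L^2$, so it remains to compute $\Ex_\mu[\bar\varrho\bar H_j\mid x_p=c]$. The pattern is independent of $x_p$. The positions $q$ with $z_{pq}=1$ contribute exactly $\bar\Gamma^s_{j,u_p}(c)$. Each other position contributes a bounded multiple of $\avg_{c'\ne c}Z_j(c')\bv_q$, whose mean square is $O(1/n)$. The same computation applies to $\bar G_j$, and \eqref{eq:graderr} follows. For the GNN, we require both a word and its reversal to be typical, and add their two errors in \eqref{eq:outerr}.

\paragraph{Step 2: the seen letters.}
Call neuron $j$ \emph{good} if $Z_j^TZ_j/n$ is within $n^{-1/4}$ of the identity. The other neurons form a fraction $o(1)$. They contribute $o(1)$ to all averages below, because the Adam directions are bounded and $Z_j/\sqrt n$ has bounded moments.

Fix a good neuron and a block, and drop their indices. The norm $\|\bar\Gamma^s\|$ is bounded below, and
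\begin{equation}\label{eq:hat}
\hat X^s:=\frac{\bar\Gamma^s}{\|\bar\Gamma^s\|}=Z_j\dot\bw_b(sh)+o(1)=\frac{\bar X^{s+1}-\bar X^s}{h}+o(1)
\end{equation}
in the norm $\|\cdot\|$. Fix $\kappa\in(0,1/2)$. Apply Lemma~\ref{lem:adam} in coordinate $i$ with $g=(\Xi\bar\Gamma^s)_i$. Together with $|A_s|\le C$, it gives the coordinatewise bound
\begin{equation}\label{eq:coord}
\operatorname{abs}\big(A^s-\sgn(\Xi\hat X^s)\big)\le C\,\mathbf 1\{\operatorname{abs}(\Xi\hat X^s)\le\kappa\}+C\,\frac{\varepsilon'+\sum_{l\le s}\vartheta^{s-l}\operatorname{abs}(\Xi(\Gamma^l-\bar\Gamma^s))}{\max(\operatorname{abs}(\Xi\hat X^s),\kappa)} .
\end{equation}
Let $R^s=\sum_{l\le s}\vartheta^{s-l}\|\Gamma^l-\bar\Gamma^s\|$. Since $\|\bar\Gamma^l-\bar\Gamma^s\|\le C(s-l)h$, the bound \eqref{eq:graderr} shows that the root mean square of $R^s$ over the neurons is at most $CD_s+o(1)$. Pair \eqref{eq:coord} with $\operatorname{abs}(\Xi X')$ for an arbitrary unit vector $X'$, and use \eqref{eq:gc} and \eqref{eq:gd}. The uniformity in Lemma~\ref{lem:gauss} allows $\Gamma^l$ to depend on the encoding. We obtain
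\[
\|\Xi^*(A^s-\sgn(\Xi\hat X^s))\|\le C\kappa+C\log(1/\kappa)R^s+o(1).
\]
Combining this with \eqref{eq:ga}, \eqref{eq:step} and \eqref{eq:hat} gives, for $s_0\le s$,
\[
D_s\le D_{s_0}+o(1)+C_0h\sum_{l=s_0}^{s-1}\big(\kappa+\log(1/\kappa)D_l\big),
\]
where $C_0$ does not depend on $\kappa$. If $(s-s_0)h\le1/(2C_0)$, Gr\"onwall's inequality yields $D_s\le(D_{s_0}+\kappa+o(1))\kappa^{-1/2}$. Since $\kappa$ is arbitrary, $D_{s_0}=o(1)$ implies $D_s=o(1)$. A bounded number of such intervals covers $[0,t]$. Hence $D_s=o(1)$ throughout.

From now on let $s=\lfloor t/h\rfloor$. By \eqref{eq:taylor} and the Cauchy--Schwarz inequality, $\Ex_\mu|f-f_z|=o(1)$. This proves the statement about the training loss.

\paragraph{Step 3: the displacement outside the span.}
Taking norms in \eqref{eq:coord} gives
\[
\|A^l-\sgn(\Xi\hat X^l)\|\le C\sqrt\kappa+CR^l/\kappa+o(1).
\]
By Step 2, the left side is therefore $o(1)$ in root mean square over the neurons, uniformly in $l$. Define
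\[
\Delta_{jb}=h\sqrt{\pi/2}\sum_{l<s}QA_{jb}^l,\qquad\text{so that }\|\Delta_{jb}\|\le C .
\]
By \eqref{eq:gb}, \eqref{eq:hat} and convergence of Riemann sums,
\begin{equation}\label{eq:trace}
\avg_j\langle\Delta_{j,u_p},\Delta_{j,v_q}\rangle=\int_0^t\!\!\int_0^tK\big(\dot\bu_p(\tau)\cdot\dot\bv_q(\tau')\big)\,d\tau\,d\tau'+o(1).
\end{equation}
For all but a fraction $o(1)$ of the pairs $(j,j')$, the matrix $Z_j^TZ_{j'}/n$ has norm at most $n^{-1/4}$. Since $K(0)=0$, the same argument gives
\begin{equation}\label{eq:frob}
\avg_{j,j'}\langle\Delta_{jb},\Delta_{j'b}\rangle^2=o(1).
\end{equation}

\paragraph{Step 4: the unseen letters.}
Training is a function of $E$ and the matrices $Z_j$. Condition on these. The unseen letters then form a uniformly random orthonormal basis of the range of $Q$. For an unseen letter $c$,
\begin{equation}\label{eq:embedding}
X_{jb}(c)=\delta Z_{jb}(c)+\sqrt{n/d}\;\Delta_{jb}\cdot e_c ,
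\end{equation}
where the $Z_{jb}(c)$ are independent standard Gaussians, independent of training and of the encoding. The variables $\Delta_{jb}\cdot e_c$ have bounded moments of every order.

Suppose that all letters of $x$ are unseen. By \eqref{eq:taylor}, $f(x)$ differs from $\avg_jG_jH_j$ by $O(m^{-1/2})$ in $L^1$. Expand this average using \eqref{eq:embedding}. Given the encoding, the terms that contain a factor $Z_{jb}(c)$ are centered and independent over $j$, so they contribute $O(m^{-1/2})$ in $L^2$. Since $m^{-1/2}=o(n/d)$,
\[
\frac dnf(x)=\sum_{p,q}e_{x_p}^TT_{pq}\,e_{x_q}+o(1),\qquad T_{pq}=\avg_j\Delta_{j,u_p}\Delta_{j,v_q}^T .
\]
For a uniformly random orthonormal pair $e,e'$ in the range of $Q$ and a matrix $T=QTQ$, both $e^TTe-\operatorname{tr}T/(d-n)$ and $e^TTe'$ have second moment at most $C\operatorname{tr}(T^TT)/d^2$. By \eqref{eq:frob}, this bound is $o(1)$ for $T=T_{pq}$. Moreover, $\operatorname{tr}T_{pq}/d$ is the left side of \eqref{eq:trace}. This proves \eqref{eq:unseen}.

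It remains to prove \eqref{eq:seen}. The seen letters are exchangeable, so $D_s=o(1)$ implies that $\avg_j|X_{jb}(c)-Z_j(c)\bw_b(t)|^2=o(1)$ for each given seen letter $c$. By \eqref{eq:embedding}, the same holds for an unseen letter with $\bw_b(0)$ in place of $\bw_b(t)$. Now \eqref{eq:seen} follows from \eqref{eq:taylor}, the law of large numbers over $j$, and $\bu_p(0)\cdot\bv_q(0)=0$.
\end{proof}

\subsubsection{Application to identity effects}

We now analyze \eqref{eq:ode} for the two-letter task. We use the subscripts $+$ and $-$ for the patterns $\mathsf{AA}$ and $\mathsf{AB}$.

\begin{theorem}[Adam learns identity effects]\label{th:main}
Train the MLP \eqref{eq:net} or the GNN \eqref{eq:gnn} by Adam on the two-letter task, with the Haar encoding and under \eqref{eq:regime}. For every $\delta>0$ and every time $t>0$,
\[
\min_{x\in\mathcal A^2}\ \mathbb P(x\text{ is correctly classified})\longrightarrow1 .
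\]
The limiting training loss is at most $e^{-\delta t/2}\log2$. As $t\to\infty$, the limiting ratings satisfy
\[
f_\pm(t)\sim\pm t^2,\qquad f^\perp_+(t)\sim\Big(\frac{2\pi}3-1\Big)t^2,\qquad f^\perp_-(t)\sim-\Big(\frac\pi3-1\Big)t^2 .
\]
\end{theorem}

\begin{proof}
Put $r_+=1/(1+e^{f_+})$, $r_-=1/(1+e^{-f_-})$ and $\lambda=2r_+-r_-$. The matrix $2M$ has diagonal entries $r_+-r_-$ and off-diagonal entries $r_+$. After an orthogonal change of coordinates in $\R^4$, we look for a solution of the form
\begin{align*}
\bu_1&=(\zeta_1,\zeta_2,\zeta_3,\zeta_4),&\bu_2&=(\zeta_1,-\zeta_2,\zeta_3,-\zeta_4),\\
\bv_1&=(\zeta_1,-\zeta_2,-\zeta_3,\zeta_4),&\bv_2&=(\zeta_1,\zeta_2,-\zeta_3,-\zeta_4),
\end{align*}
with $\zeta_i(0)=\delta/2$. Each of the four equations in \eqref{eq:ode} becomes
\[
\dot\zeta=(\lambda\zeta_1,\ r_-\zeta_2,\ -\lambda\zeta_3,\ -r_-\zeta_4)/N,
\]
where $N=2|\bg_b|$ is the norm of the numerator. Hence
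\[
\zeta=\tfrac\delta2(e^\alpha,e^\nu,e^{-\alpha},e^{-\nu}),\qquad \dot\alpha=\lambda/N,\qquad\dot\nu=r_-/N,\qquad\alpha(0)=\nu(0)=0 .
\]
Since $|\dot\zeta|=1$ and $N\ge\delta r_-/2>0$, the solution exists for all times and no $\bg_b$ vanishes. Its ratings are
\[
f_+=2\delta^2\sinh2\alpha,\qquad f_-=\delta^2(\sinh2\alpha-\sinh2\nu).
\]

\paragraph{An invariant region.}
We claim that $0<\lambda<r_-$ for all $t>0$. Initially $\lambda=1/2$. At a first zero of $\lambda$, we would have $\dot f_+=0$ and $\dot f_-<0$. Then $\dot\lambda=-\dot r_->0$, which is impossible at a first zero.

The inequality $\lambda<r_-$ is equivalent to the positivity of
\[
\chi:=f_++f_-=\delta^2(3\sinh2\alpha-\sinh2\nu).
\]
Whenever $\chi=0$, as at $t=0$, we have $\dot\alpha=\dot\nu>0$ and $\cosh^22\nu=1+9\sinh^22\alpha<9\cosh^22\alpha$. Thus $\dot\chi>0$ at every zero of $\chi$, and the claim follows. In particular, $0<\dot\alpha<\dot\nu$ and $0<\alpha<\nu$ for $t>0$.

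\paragraph{Signs of the ratings.}
It follows that $f_+>0>f_-$. By \eqref{eq:seen}, a word with one seen and one unseen letter has limiting rating $\bu_p\cdot\bv_p=f_-/2<0$. For words with two unseen letters, define
\[
P_\alpha(\tau,\tau')=\tfrac{\delta^2}2\,\dot\alpha(\tau)\dot\alpha(\tau')\sinh\big(\alpha(\tau)+\alpha(\tau')\big),
\]
and define $P_\nu$ in the same way. Then $0<P_\alpha<P_\nu$ for $\tau,\tau'>0$. The product $\dot\bu_p(\tau)\cdot\dot\bv_q(\tau')$ equals $P_\alpha-P_\nu$ if $p=q$, and $P_\alpha+P_\nu$ otherwise. Since $K$ is odd and strictly increasing,
\begin{equation}\label{eq:signs}
f_-^\perp=-2\iint K(P_\nu-P_\alpha)<0,\qquad f^\perp_+=2\iint\big[K(P_\nu+P_\alpha)-K(P_\nu-P_\alpha)\big]>0 .
\end{equation}
The probability of an error depends only on the pattern of the word and on which of its letters are seen. The first assertion therefore follows from Theorem~\ref{th:limit}.

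\paragraph{Large times.}
Since $r_+\le r_-\le1/2$, we have $\mathcal L\le-\log(1-r_-)\le2r_-$. Hence
\[
\dot{\mathcal L}=-\sum_b|\bg_b|=-2N\le-\delta\mathcal L/2 .
\]
This proves the bound on the loss, and shows that $\pm f_\pm$, $\alpha$ and $\nu$ tend to infinity. As $t\to\infty$, we then have $r_+/r_-=e^{-\chi}(1+o(1))$. This ratio exceeds $1/2$, so $\chi$ is bounded and $\cosh2\nu/\cosh2\alpha\to3$. Therefore
\[
\dot\chi=\big(2(e^{-\chi}-1)+o(1)\big)\,\frac{d}{dt}\big(\delta^2\sinh2\nu\big).
\]
The last factor is positive and has infinite integral, so $\chi\to0$. It follows that $\lambda/r_-\to1$ and $\dot\zeta\to(1/2,\sqrt3/2,0,0)$. This gives $f_\pm\sim\pm t^2$, and $(P_\alpha,P_\nu)\to(1/4,3/4)$ as $\tau,\tau'\to\infty$. Substituting $K(1)=\pi/2-1$ and $K(1/2)=\pi/6-1/2$ in \eqref{eq:signs} completes the proof.
\end{proof}

\begin{remark}[On the regime of Theorem~\ref{th:main}]
The theorem holds along every sequence satisfying \eqref{eq:regime}. Hence, for a given $t$ and a given error probability, there is a constant $c>0$ such that it suffices to have
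\[
1/c\le n\le cd,\qquad m\ge c^{-1}(d/n)^2,\qquad h\le c,\qquad \varepsilon\sqrt{mnd}\le c .
\]
So the number of training letters and the number of steps can both be independent of the size of the alphabet. One may also take $n$ and $m$ proportional to $d$. In that case the hidden weights have the scale of Xavier initialization \cite{glorot}, and the margin on unseen words stays bounded away from zero as $d$ grows. In general, this margin is of order $n/d$ times the training margin.
\end{remark}

Theorem~\ref{th:limit} also applies to the two tasks of Marcus. For the identity function, we use the ordinary two-layer perceptron $\Psi(c)=\sum_ja_j\phi(u_j\cdot e_c)v_j\in\R^d$, which has no gating. It scores a candidate output letter $c'$ by $\Psi(c)\cdot e_{c'}$, and these scores are trained on the two-letter task.

\begin{corollary}[The tasks of Marcus]\label{cor:marcus}
Under \eqref{eq:regime} and the Haar encoding, each of the following holds at every time $t>0$ with probability tending to one.
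\begin{itemize}
\item[(a)] The perceptron $\Psi$ satisfies $\Psi(\sY)\cdot e_\sY>\Psi(\sY)\cdot e_\sZ$.
\item[(b)] The network \eqref{eq:net}, trained with equal weights on $\mathsf{ABA}$ (label $+1$) and $\mathsf{ABB}$ (label $-1$), correctly classifies $\mathsf{YZY}$ and $\mathsf{YZZ}$.
\end{itemize}
\end{corollary}

\begin{proof}
Suppose that two vectors are initially orthogonal and nonzero, and that each moves at a constant positive speed in the direction of the other. Both stay in the quadrant spanned by their initial values, and they lie in its interior at positive times. So they never vanish, and their velocities at any two positive times have a positive inner product.

For (a), the score is \eqref{eq:net} with the blocks $u_2$ and $v_1$ deleted. The proof of Theorem~\ref{th:limit} is unchanged if these blocks are also deleted from \eqref{eq:ode}. Since $M_{12}>0$, the observation above applies to $\bu_1$ and $\bv_2$. It gives $f_+^\perp>0=f_-^\perp$.

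For (b), write $\hat\bw=\bw/|\bw|$ and consider the system
\[
\dot\bu_1=-\dot\bu_2=\hat\bv_3,\qquad \dot\bv_3=\widehat{\bu_1-\bu_2},
\]
together with the same equations with $\bu$ and $\bv$ exchanged. The triples $(\bu_1,\bu_2,\bv_3)$ and $(\bv_1,\bv_2,\bu_3)$ stay in orthogonal subspaces. Also, $\bu_1+\bu_2$ is constant and orthogonal to $\bv_3$, and likewise for $\bv_1+\bv_2$ and $\bu_3$. Hence $f_{\mathsf{ABA}}=-f_{\mathsf{ABB}}$. The matrix $M$ is then a positive multiple of the difference of the two patterns, so this system solves \eqref{eq:ode}. Applying the observation to $\bu_1-\bu_2$ and $\bv_3$ gives
\[
f^\perp_{\mathsf{ABA}}=-f^\perp_{\mathsf{ABB}}=2\iint K\big(\dot\bu_1(\tau)\cdot\dot\bv_3(\tau')\big)>0 .\qedhere
\]
\end{proof}

\subsection{What Adam can learn: training on almost all letters}\label{sec:almostall}

The experiments of \cite{blt,dbr} hold out only two letters. In this regime we show that the margin on unseen words is a large fraction of the training margin. We consider sign descent, with a small initialization of the $u_{jp}$ and with the $v_{jp}$ initialized at zero. The negative results of Remark~\ref{rem:baseline} cover this initialization too.

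\begin{theorem}[Unseen words receive $1-2/\pi$ of the margin]\label{th:almostall}
Fix $d-n\ge2$ and a rational number $h\in(0,1/2]$. Let $d\to\infty$, $m=d^2$ and $\eta=h/\sqrt m$. Train \eqref{eq:net} or \eqref{eq:gnn} by sign descent on the two-letter task with the Haar encoding, starting from $v_{jp}=0$. There are numbers $\delta_d>0$, and numbers $f_\pm^s$ independent of $d$ with $f^s_\pm\sim\pm\frac23h^2s^2$ as $s\to\infty$, such that the following holds. If $0<\delta\le\delta_d$, then after any fixed number $s\ge2$ of steps,
\[
\max_{c,c'\in\mathcal A}\Big|f(cc')-\frac{\kappa_c+\kappa_{c'}}2\,f^s_{y(cc')}\Big|=o(1),\qquad
\kappa_c=\begin{cases}1&\text{if $c$ is seen,}\\1-2/\pi&\text{if $c$ is unseen.}\end{cases}
\]
In particular, for large $s$ and then large $d$, with high probability all $d^2$ words are correctly classified and have arbitrarily small logistic loss.
\end{theorem}

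\begin{proof}
We write $\tilde O$ to hide powers of $\log d$. All estimates hold with probability tending to one, simultaneously for all neurons and letters. Let $\bar e=n^{-1/2}\sum_{c\le n}e_c$. Let $\Pi$ be the orthogonal projector onto the span of $\bar e$ and the unseen letters, and put $P=I-\Pi$. All coordinates of $\bar e$ and of the $e_c$ are $\tilde O(d^{-1/2})$, and we fix an encoding with this property. Then $\Pi$ has bounded rank and entries of size $\tilde O(1/d)$.

\paragraph{Random sign vectors.}
Let $\sigma=\sgn(Pg)$, where $g$ is a standard Gaussian vector. The following bounds fail with probability smaller than any prescribed power of $1/d$. The coordinates of $\Pi g$ are $\tilde O(d^{-1/2})$, so $\sigma$ differs from $\sgn g$ in $\tilde O(\sqrt d)$ coordinates. Hoeffding's inequality for $\sgn g$ then gives
\begin{equation}\label{eq:small}
\sigma\cdot e_c=\tilde O(1)\ \text{ for all }c,\qquad \sigma\cdot\bar e=\tilde O(1),\qquad \max_i|(\Pi\sigma)_i|=\tilde O(d^{-1/2}).
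\end{equation}
The matrix $\Sigma=\Ex[\sigma\sigma^T]$ has unit diagonal, and its other entries are
\[
\Sigma_{ii'}=\tfrac2\pi\arcsin\frac{P_{ii'}}{\sqrt{P_{ii}P_{i'i'}}}=-\tfrac2\pi\Pi_{ii'}+\tilde O(d^{-2}).
\]
Thus $\Sigma=I-\frac2\pi\Pi+\tilde O(1/d)$ in operator norm. Since $e_c^T\Pi e_{c'}=1/n$ for seen letters and $\Pi e_c=e_c$ for unseen letters,
\begin{equation}\label{eq:cov}
e_c^T\Sigma e_{c'}=\kappa_c\mathbf 1\{c=c'\}+\tilde O(1/d).
\end{equation}

\paragraph{The trajectory.}
Drop the neuron index, and set $\sigma^p=\sgn(Pu_p^0)$ and $\sigma^\pm=(\sigma^1\pm\sigma^2)/2$. In each coordinate, one of $\sigma^+,\sigma^-$ is zero and the other is $\pm1$. We show by induction that, after $s\ge2$ steps,
\begin{equation}\label{eq:traj}
\begin{aligned}
u_1-u_1^0&=\eta\big(\ell_s\sigma^++(s-1)\sigma^-\big),& v_1&=\eta\big((\ell_s+1)\sigma^+-s\sigma^-\big),\\
u_2-u_2^0&=\eta\big(\ell_s\sigma^+-(s-1)\sigma^-\big),& v_2&=\eta\big((\ell_s+1)\sigma^++s\sigma^-\big).
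\end{aligned}
\end{equation}
Here $\ell_2=1$ and $\ell_{s+1}=\ell_s+\sgn\lambda_s$. The numbers $r_\pm$ and $\lambda_s=2r_+-r_-$ are computed as in the proof of Theorem~\ref{th:main} from
\[
f_+^s=2h^2\ell_s(\ell_s+1),\qquad f_-^s=h^2\big(\ell_s(\ell_s+1)-s(s-1)\big).
\]

We first examine this scalar recursion. Since $\ell_s\le s-1$, we have $r_-\le1/2$. If $\ell_s=1$, then $f^s_+=4h^2<\log3$, so $\lambda_s>0$. Hence $\ell_s\ge1$ for all $s$. The equation $\lambda_s=0$ reads $e^{f^s_+}=1+2e^{-f^s_-}$, which never holds because $e^{h^2}$ is transcendental. Finally, $\lambda_s>0$ if $3\ell_s(\ell_s+1)\le s(s-1)$, and $\lambda_s<0$ if $3\ell_s(\ell_s+1)>s(s-1)+h^{-2}\log3$. So $\ell_s=s/\sqrt3+O(1)$, which gives the stated growth of $f_\pm^s$.

In the first step the $u_p$ have zero gradient. In the first two steps all ratings are $O(\delta)$. By \eqref{eq:grad}, as $\delta\to0$, the negative gradients of $v_1$ and $v_2$ in these steps, divided by $\delta$, converge to positive multiples of $Pu_2^0/\delta$ and $Pu_1^0/\delta$. Almost surely these vectors have no zero coordinate. For small enough $\delta_d$, both steps therefore add $\eta\sigma^2$ to $v_1$ and $\eta\sigma^1$ to $v_2$. In the second step, the negative gradient of $u_p$ converges to a positive multiple of $P\sigma^p$, whose sign is $\sigma^p$ by \eqref{eq:small}. This proves \eqref{eq:traj} for $s=2$. We also take $\delta_d\le1/d$.

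Assume \eqref{eq:traj} at step $s$. By \eqref{eq:small}, all $G_j$ and $H_j$ are $\tilde O(1)$. Up to $\tilde O(1/d)$,
\begin{align*}
G(cc')&=h\ell_s\,\sigma^+\cdot(e_c+e_{c'})+h(s-1)\,\sigma^-\cdot(e_c-e_{c'}),\\
H(cc')&=h(\ell_s+1)\,\sigma^+\cdot(e_c+e_{c'})-hs\,\sigma^-\cdot(e_c-e_{c'}).
\end{align*}
The vectors $\sigma^+$ and $\sigma^-$ are uncorrelated, each has covariance $\Sigma/2$, and they are independent across neurons. Apply Hoeffding's inequality to the average over the $m=d^2$ neurons, truncating at the bounds in \eqref{eq:small}. With \eqref{eq:taylor} and \eqref{eq:cov}, we get
\begin{equation}\label{eq:allwords}
f(cc')=\tfrac12(\kappa_c+\kappa_{c'})f^s_{y(cc')}+\tilde O(1/d)
\end{equation}
for all words, and the same formula for $f_{\rm GNN}$. This is the conclusion at step $s$.

It remains to advance \eqref{eq:traj}. By \eqref{eq:grad}, \eqref{eq:taylor} and \eqref{eq:allwords}, for every seen letter $c$,
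\[
2\Gamma_{u_1}(c)=(r_+-r_-)X_{v_1}(c)+r_+X_{v_2}(c)-r_-\avg_{c'\le n}X_{v_2}(c')+\tilde O(1/d).
\]
Apply $E$ to this vector. The error term has Euclidean norm $\tilde O(d^{-1/2})$. The average gives a multiple $\tilde O(1)$ of $\bar e$. The vector $EX_{v_p}$ differs from $\sqrt m\,v_p$ by a combination of the unseen letters with coefficients $\tilde O(1)$. Hence, in every coordinate,
\[
2E\Gamma_{u_1}=h\lambda_s(\ell_s+1)\sigma^++hr_-s\,\sigma^-+\tilde O(d^{-1/2}).
\]
Both coefficients are nonzero and independent of $d$. So $\sgn(E\Gamma_{u_1})$ is exactly $\sgn(\lambda_s)\sigma^++\sigma^-$. The same computation, using $\ell_s\geq1$, gives this sign vector for $v_2$, and $\sgn(\lambda_s)\sigma^+-\sigma^-$ for $u_2$ and $v_1$. This is \eqref{eq:traj} at step $s+1$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Orthogonality of the encoding does not by itself prevent a network from learning identity effects. The MLP \eqref{eq:net} is at chance on unseen two-letter words when it is trained by SGD, and also when it is trained by Adam with the one-hot encoding. With Adam and a random rotation of that encoding, its accuracy tends to one (Theorem~\ref{th:main}). The rotation leaves all inner products between letters unchanged, so the generalization comes from the interaction between the optimizer and the coordinates. Theorem~\ref{th:scope} identifies exactly the encodings for which this interaction cannot distinguish two unseen letters.

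Our positive results are asymptotic. They concern full-batch training of networks without biases whose hidden weights stay small, and they do not conflict with the experiments of \cite{dbr}, which use ReLU networks and $26$ letters. It remains open whether ReLU networks behave in the same way on large alphabets, what happens when $n/d$ is neither small nor close to one, and how minibatch noise affects the margin. Finally, \eqref{eq:unseen} shows that Adam transfers the learned correlations to unseen letters through the nonlinear function $K$. For the three tasks studied here, this preserves the rule. It would be interesting to characterize all the tasks for which it does.

\begin{thebibliography}{99}
\small
\bibitem{balles} L.~Balles and P.~Hennig. Dissecting Adam: the sign, magnitude and variance of stochastic gradients. In \emph{ICML}, 2018.
\bibitem{bkn} P.~J. Bickel, G.~Kur and B.~Nadler. Projection pursuit in high dimensions. \emph{Proc. Natl. Acad. Sci. USA} 115, 2018.
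\bibitem{boix} E.~Boix-Adser\`a, O.~Saremi, E.~Abbe, S.~Bengio, E.~Littwin and J.~Susskind. When can transformers reason with abstract symbols? In \emph{ICLR}, 2024. arXiv:2310.09753.
\bibitem{blt} S.~Brugiapaglia, M.~Liu and P.~Tupper. Invariance, encodings, and generalization: learning identity effects with neural networks. \emph{Neural Computation} 34, 2022.
\bibitem{dbr} G.~A. D'Inverno, S.~Brugiapaglia and M.~Ravanelli. Generalization limits of graph neural networks in identity effects learning. arXiv:2307.00134, 2023.
\bibitem{geiger} A.~Geiger, A.~Carstensen, M.~C. Frank and C.~Potts. Relational reasoning and generalization using nonsymbolic neural networks. \emph{Psychological Review} 130, 2023.
\bibitem{glorot} X.~Glorot and Y.~Bengio. Understanding the difficulty of training deep feedforward neural networks. In \emph{AISTATS}, 2010.
\bibitem{guan} W.~Guan and J.~Bradic. When symbol names should not matter: a logistic theory of fresh-symbol classification. arXiv:2605.07120, 2026.
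\bibitem{adam} D.~P. Kingma and J.~Ba. Adam: a method for stochastic optimization. In \emph{ICLR}, 2015.
\bibitem{lazic} N.~Lazi\'c, L.~Fowl, A.~Gy\"orgy and C.~Szepesv\'ari. To see the unseen: on the generalization ability of transformers in symbolic reasoning. arXiv:2604.21632, 2026.
\bibitem{marcus98} G.~F. Marcus. Rethinking eliminative connectionism. \emph{Cognitive Psychology} 37, 1998.
\bibitem{marcus99} G.~F. Marcus, S.~Vijayan, S.~Bandi Rao and P.~M. Vishton. Rule learning by seven-month-old infants. \emph{Science} 283, 1999.
\bibitem{mitchell} J.~Mitchell and J.~S. Bowers. Generalisation in neural networks does not require feature overlap. arXiv:2107.06872, 2021.
\bibitem{plan} Y.~Plan and R.~Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. \emph{IEEE Trans. Inform. Theory} 59, 2013.
\bibitem{shazeer} N.~Shazeer. GLU variants improve Transformer. arXiv:2002.05202, 2020.
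\bibitem{singh} D.~Singh. The loss does not see the basis, but Adam does. arXiv:2608.05136, 2026.
\bibitem{tong} W.~L. Tong and C.~Pehlevan. Learning richness modulates equality reasoning in neural networks. arXiv:2503.09781, 2025.
\bibitem{tupper} P.~Tupper and B.~Shahriari. Which learning algorithms can generalize identity-based rules to novel inputs? In \emph{Proc. CogSci}, 2016.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wilson} A.~C. Wilson, R.~Roelofs, M.~Stern, N.~Srebro and B.~Recht. The marginal value of adaptive gradient methods in machine learning. In \emph{NeurIPS}, 2017.
\end{thebibliography}

\end{document}
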